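# Agnostic Density Estimation with Factor Two for Infinite Classes and Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation in total variation when the source of the data need not belong to the model. If the best density in the model is at distance $\mathrm{opt}$ from the source, the classical minimum distance estimator has error $3\,\mathrm{opt}+\varepsilon$. The optimal factor $2$ is known to be attainable for finite models, but standard models such as Gaussian mixtures have no finite cover, even locally. To remove this obstacle, we learn an *envelope* from the data, by treating sample points as voters and electing a small stable committee of densities. Truncating the model at the envelope leaves finitely many targets, which an online procedure then serves simultaneously. For mixtures of $k$ densities from any class of pseudo-dimension $d$, the resulting estimator has error $2\,\mathrm{opt}+\varepsilon$ with probability $1-\delta$, using $O\big((kd\log(ek/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ samples. The factor is optimal, and the sample size is optimal up to the logarithm. The result covers every class whose Yatracos sets have finite VC dimension, and mixtures of Gaussians with unrestricted parameters.

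## 1 Introduction

Density estimation is a basic task in statistics and learning theory. A learner receives independent samples from an unknown distribution $P$ and must return a distribution close to $P$ in total variation. The task is hopeless without structure, so the learner is given a model $\mathcal Q$, such as a family of histograms, graphical models or Gaussian mixtures. Real data rarely follow the model exactly. One therefore asks for an output $\hat q$ with

$$\mathrm{TV}(\hat q,P)\le c\cdot\mathrm{opt}+\varepsilon,\qquad \mathrm{opt}=\inf_{g\in\mathcal Q}\mathrm{TV}(P,g).$$

More samples reduce $\varepsilon$, but the factor $c$ remains as the price of misspecification.

The minimum distance estimator attains $c=3$ whenever the *Yatracos sets* $\{g>g'\}$, for $g,g'\in\mathcal Q$, have finite VC dimension (Yatracos, 1985; Devroye and Lugosi, 2001). Bousquet et al. (2019) showed that $c=2$ is attainable for every *finite* model if $\hat q$ may lie outside it. No smaller factor is possible (Chan et al., 2014). Beyond finite models, factor $2$ has been available for models with suitable finite covers and for special univariate families. To our knowledge, it has remained open whether factor $2$ is attainable in the generality of the Yatracos theorem, with any finite sample size.

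We answer this question affirmatively. Our model consists of the mixtures of $k$ densities from a class of pseudo-dimension $d$. Already for $k=1$, this assumption is implied by the VC condition on Yatracos sets. We assume no boundedness, smoothness or compactness, and $P$ is arbitrary.

The main difficulty is that the model cannot be discretized, even after a rough estimate has been found. For example, the mixtures $(1-\eta)N(0,1)+\eta N(t,1)$, for $t=10,20,\dots$, are all within $\eta$ of $N(0,1)$ and more than $\eta/2$ from each other. We show, however, that only the part of a density which overlaps with $P$ has to be discretized. That part essentially lies below an integrable function which can be learned. Our contributions are the following.

1. We give an estimator with error $2\,\mathrm{opt}+\varepsilon$ from $O\big((kd\log(ek/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ samples (Theorem 5.3). For mixtures of $k$ Gaussians in $\mathbb R^D$, it attains the optimal factor with the nearly optimal sample size $\widetilde O(kD^2/\varepsilon^2)$.
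2. We give a routine that learns an envelope of mass $O(k/\varepsilon)$ (Theorem 5.2). This is the main new ingredient.
3. We keep the factor $2$ when the number of components or the class is unknown (Theorem 5.4). We also verify that the factor cannot be lowered, even for unit-variance Gaussians (Proposition 5.5).

## 2 Related Works

We first review finite models, where the problem is called hypothesis selection, and then turn to infinite ones.

For $K$ hypotheses, factor $3$ is attainable with $O(\log K/\varepsilon^2)$ samples (Devroye and Lugosi, 2001; Mahalanabis and Štefankovič, 2008). Bousquet et al. (2019) proved that $3$ is optimal for learners that must output a hypothesis, and that $2$ is attainable otherwise. They introduced the goal that we also pursue: find $\hat q$ that is no farther from each hypothesis than $P$ is, up to $\varepsilon$. Bousquet et al. (2021) reduced the sample size for factor $2$ to $\widetilde O(\log K/\varepsilon^2)$, using a game between distributions and weighted tests. Recent papers further improve the sample size and running time for finite models (Zou, 2026; Kale et al., 2026; Aamand et al., 2026). Our Section 4.1 belongs to this line of work, and we claim no novelty for the finite case. We prove it in full because we need targets of mass less than one and unequal accuracies.

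Among infinite models, Hao et al. (2022) reach factors arbitrarily close to $2$ for piecewise polynomials on the line. Ashtiani et al. (2020) use sample compression to learn Gaussian mixtures from $\widetilde\Theta(kD^2/\varepsilon^2)$ samples, with an agnostic factor larger than $3$. The absence of small local covers for mixtures was observed by Aden-Ali et al. (2021) in the context of privacy. Classes of finite pseudo-dimension, also called VC-subgraph classes, and their mixtures have been studied under Hellinger loss (Baraud et al., 2017; Lecestre, 2023). Converted to total variation, those guarantees have a misspecification term of order $\sqrt{\mathrm{opt}}$.

Our envelope uses a result from social choice. Cheng et al. (2020) proved the existence of stable lotteries over committees, and Jiang et al. (2020) rounded them to approximately stable committees. Charikar et al. (2025) improved the constants. The finite case of our Lemma 5.1 is a form of the theorem of Jiang et al., and we follow their argument.

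## 3 Preliminaries and Assumptions

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant that may change between statements.

### 3.1 Agnostic Estimation Framework

Integrals are taken against a fixed $\sigma$-finite measure on a space $\mathcal X$. A *density* is a measurable function $f:\mathcal X\to[0,\infty)$ with $\int f=1$. For a class $\mathcal F$ of densities, our model is

$$\mathcal F_k=\Big\{\sum_{l=1}^k w_lf_l:\ f_l\in\mathcal F,\ w_l\ge0,\ \sum_l w_l=1\Big\}.$$

**Assumption 1.** The samples are drawn independently from an unknown probability measure $P$ on $\mathcal X$. It need not have a density.

**Assumption 2.** The class $\mathcal F$ is nonempty and countable, and has pseudo-dimension at most $d$, where $d\ge1$. That is, the subsets $\{(x,y):f(x)\ge y\}$ of $\mathcal X\times\mathbb R$, for $f\in\mathcal F$, have VC dimension at most $d$.

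Countability only ensures measurability. When $L_1$ is separable, as on $\mathbb R^D$, any class can be replaced by a countable dense subclass without changing $\mathrm{opt}$. Appendix A gives examples. The next lemma shows that Assumption 2 includes the classical setting.

**Lemma 3.1.** *The pseudo-dimension of $\mathcal F$ is at most the VC dimension of its Yatracos sets.*

*Proof.* Suppose the pairs $(x_i,y_i)$ are shattered. For each index set $S$, choose $f_S$ such that $f_S(x_i)\ge y_i$ exactly when $i\in S$. Then $\{f_S>f_{S^c}\}$ contains $x_i$ exactly when $i\in S$. ∎

### 3.2 Overlap and Envelopes

Let $p$ be the density of the absolutely continuous part of $P$. For nonnegative integrable functions $q$ and $h$, define the *overlaps*

$$\mathrm{ov}(q,h)=\int\min(q,h),\qquad \mathrm{ov}(P,h)=\int\min(p,h).$$

For densities $q$ and $g$, we have $\mathrm{TV}(q,g)=1-\mathrm{ov}(q,g)$ and $\mathrm{TV}(P,g)=1-\mathrm{ov}(P,g)$. Every measurable test $\phi:\mathcal X\to[0,1]$ gives the upper bound

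$$\mathrm{ov}(P,h)\le \mathbb E_{x\sim P}\,\phi(x)+\int h(1-\phi).\tag{1}$$

In the analysis we fix a comparator $g=\sum_l w_lf_l\in\mathcal F_k$, which the algorithms do not know. For a nonnegative integrable function $\nu$, called an *envelope*, put

$$g^\nu=\sum_l w_l\min(f_l,\nu),\qquad \mathrm{loss}(\nu)=\mathrm{ov}(P,g)-\mathrm{ov}(P,g^\nu).$$

An envelope with small loss may remove much of $g$. It only has to retain the part that $g$ shares with $P$.

The standard inequalities that we use are collected in Appendix B.

## 4 Factor-Two Algorithms with Side Information

We begin with two settings in which the learner has help. In Section 4.1 it knows a finite list of targets. In Section 4.2 it knows only an envelope.

### 4.1 With a Known Finite List

Let $h_1,\dots,h_K:\mathcal X\to[0,\infty)$ be integrable. We want to distribute one unit of mass so that it overlaps each $h_j$ almost as much as $P$ does.

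***High-level Overview:***

1. We never estimate the requirements $\mathrm{ov}(P,h_j)$ themselves. Instead, (1) bounds the shortfall of a proposal $q$ on target $j$ by the mean of an observable variable.
2. For any weights on the targets, a pointwise weighted quantile of the $h_j$ makes the weighted sum of these variables nonpositive, wherever the next sample falls.
3. We raise the weights of targets with positive observed shortfall. The total potential never grows, so every target has small average shortfall.

The second step is the following lemma.

**Lemma 4.1.** *For every probability vector $\pi$ with positive entries, there are a function $q\ge0$ with $\int q\le1$ and tests $\phi_1,\dots,\phi_K$ such that, for every $x\in\mathcal X$:*

- *(a) $\min(q,h_j)=q\phi_j+h_j(1-\phi_j)$ at $x$, for every $j$;*
- *(b) $\sum_j\pi_j\big(\phi_j(x)-\int q\phi_j\big)\le0$.*

> **Algorithm 1: Overlap_Matching**
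>
> **Input:** targets $h_j$; priors $a_j>0$ with $\sum_ja_j\le1$; rates $\eta_j\in(0,1/2]$; samples $x_1,\dots,x_n$.
>
> 1. Set $W_{0,j}=a_j$ for all $j$.
> 2. For $t=1,\dots,n$:
>    - apply Lemma 4.1 with $\pi_j\propto\eta_jW_{t-1,j}$ to obtain $q_t$ and $\phi_{t,j}$;
>    - set $z_{t,j}=\phi_{t,j}(x_t)-\int q_t\phi_{t,j}$;
>    - update $W_{t,j}=W_{t-1,j}(1+\eta_jz_{t,j})$.
> 3. Let $\bar q=\frac1n\sum_tq_t$. Return $\hat q=\bar q+(1-\int\bar q)f_0$, where $f_0$ is any fixed density.

The update is the Prod rule with multiple learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014).

**Theorem 4.2.** *Under Assumption 1, for each fixed $j$, with probability at least $1-\delta$,*

$$\mathrm{ov}(P,h_j)-\mathrm{ov}(\hat q,h_j)\le\eta_j+\frac{\log(1/a_j)}{\eta_jn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Lemma 4.1 and Theorem 4.2 are proved in Appendix C.

### 4.2 With a Known Envelope

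Now suppose that we are given $\nu$ with $\int\nu\le m$, where $m\ge1$. The truncated model then has a finite cover, whose log-size depends only logarithmically on $m$.

**Lemma 4.3.** *Under Assumption 2, there is a finite list $\mathcal H(\nu)$ of nonnegative integrable functions, determined by $\nu,\mathcal F,k,m,\varepsilon$, with*

$$\log|\mathcal H(\nu)|\le Ckd\log(ekm/\varepsilon),$$

*and with the following property. For every $g\in\mathcal F_k$, some $h\in\mathcal H(\nu)$ satisfies, for all densities $q$,*

$$\mathrm{TV}(q,g)-\mathrm{TV}(P,g)\le\mathrm{loss}(\nu)+\frac\varepsilon4+\mathrm{ov}(P,h)-\mathrm{ov}(q,h).\tag{2}$$

The proof is in Appendix D. Combining the lemma with Algorithm 1 gives the next guarantee.

**Theorem 4.4.** *Under Assumptions 1–2, run Algorithm 1 on $\mathcal H(\nu)$ with uniform priors, rates $\varepsilon/8$, and*

$$n\ge C\,\frac{kd\log(ekm/\varepsilon)+\log(1/\delta)}{\varepsilon^2}.$$

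*For each fixed $g\in\mathcal F_k$, with probability at least $1-\delta/2$,*

$$\mathrm{TV}(\hat q,g)\le\mathrm{TV}(P,g)+\mathrm{loss}(\nu)+\tfrac34\varepsilon.$$

*Proof.* Apply Theorem 4.2, with failure probability $\delta/2$, to the target $h$ in (2). Its three error terms are at most $\varepsilon/8$, $\varepsilon/8$ and $\varepsilon/4$. ∎

If $\sup_{f\in\mathcal F}f$ is integrable, it is an envelope with zero loss. For Gaussians this supremum is infinite everywhere, so the envelope has to come from the data.

## 5 Learning the Envelope

Likelihood is a poor guide to an envelope, because narrow spikes at the sample points can make it infinite. We use the order of the density values instead.

***High-level Overview:***

1. Each sample point is a voter who prefers densities that are larger at that point. We elect $O(k/\varepsilon)$ densities so that any density beats the whole committee at only an $O(\varepsilon/k)$ fraction of the points. The envelope is twice the maximum of the committee.
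2. The committee is small, so its comparisons with the components of the fixed comparator generalize from the sample to $P$.
3. Since $\mathcal F$ is not compact, a committee member may be a limit that is infinite at some sample points. Such points lie in a region where some density greatly exceeds the comparator. The comparator has little mass in that region, so it can be ignored.

The committee is supplied by the following lemma.

**Lemma 5.1.** *Let $V\subseteq[0,\infty)^n$ be nonempty, let $\overline V$ be its closure in $[0,\infty]^n$, and let $s$ be a power of two. There are $u^1,\dots,u^{2s}\in\overline V$ such that every $v\in V$ satisfies*

$$\#\{i:\ v_i>\max_ju^j_i\}\le 8n/s.$$

Given samples $x_1,\dots,x_n$, call $I\subseteq[n]$ *unbounded* if it is empty or if $\sup_{f\in\mathcal F}\min_{i\in I}f(x_i)=\infty$.

> **Algorithm 2: Envelope_Estimator**
>
> **Input:** $\mathcal F$, $k$, $\varepsilon$, samples $x_1,\dots,x_n$.
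>
> 1. Let $s$ be the power of two in $[256k/\varepsilon,\ 512k/\varepsilon)$.
> 2. In a fixed enumeration, take the first choice of $\psi_1,\dots,\psi_{2s}\in\mathcal F$ and unbounded sets $I_1,\dots,I_{2s}$ such that
> $$\#\Big\{i\notin\bigcup_jI_j:\ f(x_i)>2\max_j\psi_j(x_i)\Big\}\le\frac{8n}s\quad\text{for all }f\in\mathcal F.\tag{3}$$
> 3. Return $\nu=2\max_j\psi_j$.

**Theorem 5.2.** *Under Assumptions 1–2, Step 2 always has a solution, and $\int\nu\le2048k/\varepsilon$. If*

$$n\ge C\,\frac{kd\log(ek/\varepsilon)+\log(1/\delta)}{\varepsilon^2},\tag{4}$$

*then for each fixed $g\in\mathcal F_k$ we have $\mathrm{loss}(\nu)\le\varepsilon/4$ with probability at least $1-\delta/2$.*

Lemma 5.1 and Theorem 5.2 are proved in Appendix E. We can now state the estimator that needs no side information.

> **Algorithm 3: Factor_Two_Estimator**
>
> **Input:** $\mathcal F$, $k$, $\varepsilon$, and $2n$ samples.
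>
> 1. Compute $\nu$ from the first $n$ samples by Algorithm 2.
> 2. Form $\mathcal H(\nu)$ with $m=2048k/\varepsilon$.
> 3. Run Algorithm 1 on $\mathcal H(\nu)$ and the last $n$ samples, with uniform priors and rates $\varepsilon/8$. Return its output.

**Theorem 5.3 (Main result).** *Suppose Assumptions 1–2 and (4) hold. For each fixed $g\in\mathcal F_k$, the output of Algorithm 3 satisfies*

$$\mathrm{TV}(\hat q,g)\le\mathrm{TV}(P,g)+\varepsilon\tag{5}$$

*with probability at least $1-\delta$. Consequently, with probability at least $1-\delta$,*

$$\mathrm{TV}(\hat q,P)\le2\inf_{g\in\mathcal F_k}\mathrm{TV}(P,g)+\varepsilon.$$

*Proof.* By Theorem 5.2, $\mathrm{loss}(\nu)\le\varepsilon/4$ except with probability $\delta/2$. Condition on the first $n$ samples. Since $\log(ekm/\varepsilon)=O(\log(ek/\varepsilon))$, Theorem 4.4 applies, and a union bound gives (5).

By the triangle inequality, the event $\mathrm{TV}(\hat q,P)\le2\,\mathrm{TV}(P,g)+\varepsilon$ has probability at least $1-\delta$ for each $g$. These events decrease as $\mathrm{TV}(P,g)$ decreases to its infimum. Their intersection along such a sequence therefore has probability at least $1-\delta$. ∎

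Selecting among the outputs for several models would multiply the factor by another constant. We avoid this by merging their lists before running Algorithm 1.

**Theorem 5.4.** *For $r=1,2,\dots$, let $\mathcal Q_r$ consist of the mixtures of $k_r$ densities from a class satisfying Assumption 2 with dimension $d_r$. Put*

$$\varepsilon_r=C\sqrt{\frac{k_rd_r\log(en)+\log(2r/\delta)}{n}}.$$

*Under Assumption 1, there is an estimator using $2n$ samples such that, with probability at least $1-\delta$,*

$$\mathrm{TV}(\hat q,P)\le\inf_r\Big\{2\inf_{g\in\mathcal Q_r}\mathrm{TV}(P,g)+\varepsilon_r\Big\}.$$

The proof is in Appendix F. Finally, we adapt the lower bound of Chan et al. (2014) to show that factor $2$ is optimal for the Gaussian models themselves.

**Proposition 5.5.** *For every $c\in[1,2)$ there are $\varepsilon,\delta>0$ with the following property. No estimator with a fixed finite sample size guarantees, for every $P$ on $\mathbb R$, that*

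$$\mathrm{TV}(\hat q,P)\le c\inf_{\theta}\mathrm{TV}(P,N(\theta,1))+\varepsilon$$

*with probability at least $1-\delta$.*

The proof is in Appendix G.

**Remark:**

1. Inequality (5) is also a robustness guarantee. If $P$ is within $\eta$ of a clean distribution $g\in\mathcal F_k$, then $\hat q$ recovers $g$ to error $\eta+\varepsilon$, without knowing $\eta$. The usual minimum distance bound is $2\eta+\varepsilon$. The coefficient $1$ is optimal, because two densities at distance $2\eta$ are both within $\eta$ of their average.
2. The bound (4) is optimal up to the factor $\log(ek/\varepsilon)$. Split $kd\ge2$ points into $k$ blocks of size $d$, and let $\mathcal F$ contain the distributions supported on a single block. Its pseudo-dimension is at most $d$, and $\mathcal F_k$ contains every distribution on the $kd$ points. For small $\varepsilon$ and $\delta$, learning these takes $\Omega((kd+\log(1/\delta))/\varepsilon^2)$ samples even when $\mathrm{opt}=0$ (see Canonne, 2020).
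3. Our guarantees concern sample size only. We make no claim of computational efficiency.

## 6 Conclusion

The optimal factor $2$ is attainable for every class of finite pseudo-dimension and for its finite mixtures. In particular, it is attainable under the VC condition of the classical factor-$3$ theorem. The main step is to learn an envelope from a stable committee, which reduces a noncompact model to a finite list of targets. We do not know whether the logarithm in (4) can be removed, or which multivariate classes admit a polynomial-time estimator with the same factor.

## Appendix A: Examples of Classes

Theorem 5.3 applies to mixtures of $k$ densities from each class below, with no bounds on the parameters.

1. **Exponential families.** Let $f(x)=b(x)\exp(\theta\cdot T(x)-A(\theta))$ with $T(x)\in\mathbb R^r$. Every pair $(x,y)$ in a shattered set has $y>0$ and $b(x)>0$. The condition $f(x)\ge y$ then reads $\theta\cdot T(x)-A(\theta)\ge\log(y/b(x))$. The left side lies in a vector space of functions of dimension at most $r+1$, so $d\le r+1$.
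2. **Gaussians and Ising models.** The first example gives $d\le(D+1)(D+2)/2$ for nondegenerate Gaussians in $\mathbb R^D$, and $d\le2D+1$ for axis-aligned ones. For Ising models on a fixed graph $(V,E)$, it gives $d\le|V|+|E|+1$.
3. **Multivariate histograms.** If $f$ is uniform on an axis-parallel box in $\mathbb R^D$, then $\{(x,y):0<y\le f(x)\}$ is a box in $\mathbb R^{D+1}$. Hence $d\le2D+2$. The mixtures include all histograms on $k$ arbitrary boxes.

## Appendix B: Standard Inequalities

**Lemma B.1 (Sauer–Shelah).** *A class of VC dimension at most $d$ has at most $(eN/d)^d$ traces on $N\ge d$ points.*

**Lemma B.2 (Haussler, 1995).** *Consider a class of measurable $[0,1]$-valued functions of pseudo-dimension at most $d$. For every probability measure $\mu$ and every $0<\alpha\le1$, some subclass of size at most $e(d+1)(2e/\alpha)^d$ is an $\alpha$-cover in $L_1(\mu)$.*

**Lemma B.3 (Vapnik's relative deviation bound; Anthony and Shawe-Taylor, 1993).** *Let $\mathcal B$ be a countable class of measurable sets with at most $\Pi$ traces on any $2n$ points. Let $P_n$ be the empirical measure of $n$ independent samples from $P$. With probability at least $1-4\Pi e^{-nt^2/4}$, every $B\in\mathcal B$ satisfies $P(B)-P_n(B)\le t\sqrt{P(B)}$.*

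Since $t\sqrt{P(B)}\le(P(B)+t^2)/2$, it follows that with probability at least $1-\delta/2$,

$$P(B)\le2P_n(B)+\frac{4\log(8\Pi/\delta)}n\qquad\text{for all }B\in\mathcal B.\tag{6}$$

## Appendix C: Proof of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $0=c_0<c_1<\dots<c_R=1$ be the distinct subset sums of $\pi$. Define

$$Q_r(x)=\min\big\{y\ge0:\ \pi\{j:h_j(x)>y\}\le c_r\big\}.$$

These functions are integrable and satisfy $\max_jh_j=Q_0\ge Q_1\ge\dots\ge Q_R=0$. Let $r$ be the least index with $\int Q_r\le1$.

If $r=0$, take $q=Q_0$ and all $\phi_j=0$. Both claims hold.

Otherwise, let $q$ be the convex combination of $Q_r$ and $Q_{r-1}$ with $\int q=1$. Since $q\ge Q_r$,

$$\pi\{j:h_j(x)>q(x)\}\le c_r\qquad\text{for all }x.$$

Suppose $q(x)>0$. Every $y\in[0,q(x))$ is below $Q_{r-1}(x)$. Thus $\pi\{j:h_j(x)>y\}$ exceeds $c_{r-1}$ and, being a subset sum, is at least $c_r$. Letting $y\uparrow q(x)$ gives $\pi\{j:h_j(x)\ge q(x)\}\ge c_r$. Hence there is a least $\rho(x)\in[0,1]$ with

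$$\pi\{j:h_j(x)>q(x)\}+\rho(x)\,\pi\{j:h_j(x)=q(x)\}=c_r.$$

Set $\rho(x)=0$ where $q(x)=0$, and let $\phi_j=\mathbf 1\{h_j>q\}+\rho\,\mathbf 1\{h_j=q\}$.

Claim (a) holds by construction. The function $\sum_j\pi_j\phi_j$ is at most $c_r$ everywhere and equals $c_r$ where $q>0$. Therefore $\sum_j\pi_j\int q\phi_j=c_r$, which proves (b). ∎

*Proof of Theorem 4.2.* All $z_{t,j}$ lie in $[-1,1]$, so the weights stay positive. By Lemma 4.1(b),

$$\sum_jW_{t,j}-\sum_jW_{t-1,j}=\sum_j\eta_jW_{t-1,j}z_{t,j}\le0.$$

Thus $W_{n,j}\le1$. Taking logarithms and using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we obtain

$$\frac1n\sum_tz_{t,j}\le\eta_j+\frac{\log(1/a_j)}{\eta_jn}.\tag{7}$$

The functions $q_t$ and $\phi_{t,j}$ depend only on $x_1,\dots,x_{t-1}$. Integrating Lemma 4.1(a) and subtracting it from (1) gives

$$\mathrm{ov}(P,h_j)-\mathrm{ov}(q_t,h_j)\le\mathbb E[z_{t,j}\mid x_1,\dots,x_{t-1}].\tag{8}$$

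Given the past, $z_{t,j}$ lies in an interval of length one. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, the average of the right side of (8) exceeds the left side of (7) by at most $\sqrt{\log(1/\delta)/(2n)}$.

Finally, $\mathrm{ov}(\cdot,h_j)$ is nondecreasing and concave. Hence $\mathrm{ov}(\hat q,h_j)\ge\frac1n\sum_t\mathrm{ov}(q_t,h_j)$, and the theorem follows. ∎

## Appendix D: Proof of Lemma 4.3

If $\int\nu=0$, the list $\{0\}$ suffices. Otherwise, consider the functions $\min(f/\nu,1)$ on $\{\nu>0\}$, for $f\in\mathcal F$. Every pair $(x,y)$ in a set shattered by these functions has $0<y\le1$. For such a pair, $\min(f(x)/\nu(x),1)\ge y$ is equivalent to $f(x)\ge y\nu(x)$. Their pseudo-dimension is therefore at most $d$.

Apply Lemma B.2 with $\alpha=\varepsilon/(8m)$ and the probability measure proportional to $\nu$. Multiplying the cover by $\nu$ gives a set $\mathcal G$ with

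$$|\mathcal G|\le e(d+1)(16em/\varepsilon)^d,$$

such that every $\min(f,\nu)$ is within $\varepsilon/8$ of $\mathcal G$ in $L_1$.

Let $\mathcal H(\nu)$ consist of all sums $\sum_{l=1}^kw'_l\gamma_l$, where $\gamma_l\in\mathcal G$ and each $w'_l\in[0,1]$ is a multiple of $\varepsilon/(8k)$. Its size is at most $\big(|\mathcal G|(8k/\varepsilon+1)\big)^k$, which gives the stated bound.

Given $g$, round each $w_l$ down to such a multiple $w'_l$, and choose $\gamma_l$ within $\varepsilon/8$ of $\min(f_l,\nu)$. The resulting $h$ satisfies

$$\|h-g^\nu\|_1\le\sum_lw'_l\,\|\gamma_l-\min(f_l,\nu)\|_1+\sum_l(w_l-w'_l)\le\frac\varepsilon4.$$

By the definition of the loss, and because $g\ge g^\nu$,

$$\mathrm{ov}(P,g)\le\mathrm{loss}(\nu)+\mathrm{ov}(P,h)+\int(g^\nu-h)_+,$$

$$\mathrm{ov}(q,g)\ge\mathrm{ov}(q,h)-\int(h-g^\nu)_+.$$

Subtracting the second inequality from the first proves (2). ∎

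## Appendix E: Proof of Lemma 5.1 and Theorem 5.2

### E.1 Existence of a Committee

First let $V$ be finite. We use induction on $s$, for all $n\ge0$ at once. The claim is trivial for $s\le8$.

For larger $s$, consider the following zero-sum game. The minimizer picks $U=(U^1,\dots,U^s)\in V^s$ and the maximizer picks $v\in V$. The payoff is $\#\{i:v_i>M_i\}$, where $M_i=\max_jU^j_i$.

Against any mixed strategy of the maximizer, the minimizer can draw $s$ independent vectors from that same strategy. At each coordinate, at most one of the $s+1$ vectors is strictly largest. By symmetry, the expected payoff is at most $n/(s+1)$. The minimax theorem therefore gives a random $U$ such that

$$\sum_i\Pr(v_i>M_i)\le n/s\qquad\text{for every }v\in V.$$

Let $\tau_i$ be the least number with $\Pr(M_i\le\tau_i)\ge1/4$. If $v_i>\tau_i$, then $\Pr(v_i>M_i)\ge1/4$. Hence

$$\#\{i:v_i>\tau_i\}\le4n/s\qquad\text{for every }v\in V.\tag{9}$$

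Also $\Pr(M_i<\tau_i)\le1/4$. We can thus fix an outcome of $U$ for which $J=\{i:M_i<\tau_i\}$ has size at most $n/4$.

Apply the induction hypothesis with parameter $s/2$ to the coordinates in $J$. It gives $s$ further vectors of $V$, whose maximum is exceeded by any $v$ on at most $8(n/4)/(s/2)=4n/s$ coordinates of $J$. Outside $J$, the inequality $v_i>M_i$ implies $v_i>\tau_i$, so (9) applies. Together, the $2s$ vectors satisfy the lemma.

Now let $V$ be arbitrary. For $v\in V$, let $\mathcal C_v$ be the set of tuples in $\overline V^{\,2s}$ that satisfy the required inequality for $v$. Each condition $v_i>\max_ju^j_i$ defines an open set of tuples, so $\mathcal C_v$ is closed. By the finite case, any finitely many of the sets $\mathcal C_v$ have a common point. Since $\overline V^{\,2s}$ is compact, all of them have a common point. This proves Lemma 5.1. ∎

### E.2 Loss of the Envelope

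**Step 1: the algorithm is well defined.** Apply Lemma 5.1 to $V=\{(f(x_i))_{i\le n}:f\in\mathcal F\}$, and set $I_j=\{i:u^j_i=\infty\}$. Each $u^j$ is a limit of vectors in $V$. Hence $I_j$ is unbounded, and some $\psi_j\in\mathcal F$ satisfies $2\psi_j(x_i)\ge u^j_i$ for all $i\notin I_j$. This choice satisfies (3).

Every possible output has $\int\nu\le4s\le2048k/\varepsilon$.

**Step 2: a fixed class of exceptional sets.** Fix $g=\sum_lw_lf_l$ and put $L=32s/\varepsilon$. For tuples $\psi,\chi\in\mathcal F^{2s}$, define

$$B(\psi,\chi)=\bigcup_{l=1}^k\Big\{x:\ f_l(x)>2\max_j\psi_j(x)\ \text{ and }\ Lf_l(x)>\max_j\chi_j(x)\Big\}.$$

The class $\mathcal B$ of all these sets is countable and does not depend on the sample.

The trace of $B(\psi,\chi)$ on $2n$ points is determined by the truth values of

$$\psi_j(x)\ge f_l(x)/2\qquad\text{and}\qquad\chi_j(x)\ge Lf_l(x)$$

at those points. Each of the $4s$ functions is compared with $2kn$ fixed point–threshold pairs. By Assumption 2 and Lemma B.1, we may therefore take

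$$\Pi=(2ekn/d)^{4sd}$$

in (6). The last term of (6) is then

$$\frac{16sd}n\log\frac{2ekn}d+\frac{4\log(8/\delta)}n.\tag{10}$$

The first summand decreases in $n$ for $n\ge d$. At $n=Ckd\log(ek/\varepsilon)/\varepsilon^2$, it is at most $8192\,\varepsilon\,(\log(2C)+3)/C$. Under (4), the second summand is at most $16\varepsilon^2/C$. Thus (10) is at most $\varepsilon/8$ when $C$ is large. With probability at least $1-\delta/2$, we conclude that

$$P(B)\le2P_n(B)+\varepsilon/8\qquad\text{for all }B\in\mathcal B.\tag{11}$$

**Step 3: the output has a small exceptional set.** Let $\psi$ and $I_1,\dots,I_{2s}$ be the choice made by Algorithm 2. Since $I_j$ is unbounded, there is $\chi_j\in\mathcal F$ with

$$\chi_j(x_i)\ge L\max_lf_l(x_i)\qquad\text{for all }i\in I_j.$$

These functions depend on $g$ and on the sample. This is allowed, because they appear only in the analysis and (11) is uniform over $\mathcal B$.

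Put $B=B(\psi,\chi)$. No sample point with index in $\bigcup_jI_j$ belongs to $B$. Applying (3) to $f_1,\dots,f_k$ therefore gives $P_n(B)\le8k/s\le\varepsilon/32$. On the event (11), we obtain $P(B)\le3\varepsilon/16$.

**Step 4: truncation costs little outside this set.** At a point outside $B$, each $l$ satisfies $f_l\le\nu$ or $f_l\le\max_j\chi_j/L$. At such a point,

$$0\le g-g^\nu=\sum_lw_l(f_l-\nu)_+\le\frac1L\max_j\chi_j.$$

Consequently, on all of $\mathcal X$,

$$\min(p,g)-\min(p,g^\nu)\le p\,\mathbf 1_B+\frac1L\sum_{j=1}^{2s}\chi_j.$$

Each $\chi_j$ is a density, so integration gives

$$\mathrm{loss}(\nu)\le P(B)+\frac{2s}L\le\frac{3\varepsilon}{16}+\frac\varepsilon{16}=\frac\varepsilon4.$$

This proves Theorem 5.2. ∎

## Appendix F: Proof of Theorem 5.4

The bound is trivial for indices with $\varepsilon_r>1$, and only finitely many indices remain. If none remains, return any density.

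For each remaining $r$, run Algorithm 2 on the first $n$ samples with accuracy $\varepsilon_r$, and form the list $\mathcal H_r$ of Lemma 4.3. Since $k_r\le n$ and $1/\varepsilon_r\le\sqrt n$, we have

$$\log(ek_r/\varepsilon_r)=O(\log(en)),\qquad\log|\mathcal H_r|=O(k_rd_r\log(en)).$$

The implied constants do not depend on the constant in the definition of $\varepsilon_r$. When that constant is large, (4) holds for each remaining $r$.

Run Algorithm 1 on the disjoint union of the lists, using the last $n$ samples. Give each member of $\mathcal H_r$ the prior $1/(2r^2|\mathcal H_r|)$ and the rate $\varepsilon_r/8$. These priors sum to less than one.

Fix a remaining $r$ and $g\in\mathcal Q_r$. Except with probability $\delta/2$, Theorem 5.2 bounds the loss of the $r$-th envelope by $\varepsilon_r/4$. Conditional on the first $n$ samples, the target $h\in\mathcal H_r$ in (2) is fixed. Except with probability $\delta/2$, Theorem 4.2 bounds its shortfall by

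$$\frac{\varepsilon_r}8+\frac{8\log(2r^2|\mathcal H_r|)}{\varepsilon_rn}+\sqrt{\frac{\log(2/\delta)}{2n}}\le\frac{\varepsilon_r}2.$$

By (2) and the triangle inequality, $\mathrm{TV}(\hat q,P)\le2\,\mathrm{TV}(P,g)+\varepsilon_r$ with probability at least $1-\delta$. The right side is deterministic, so we pass to its infimum as in the proof of Theorem 5.3. ∎

## Appendix G: Proof of Proposition 5.5

Let $f_+$ and $f_-$ be the densities of $N(\theta,1)$ and $N(-\theta,1)$, where $\theta>0$. Put

$$a=\min(f_+,f_-),\qquad b=\max(f_+,f_-),\qquad\bar f=\frac{a+b}2,$$

$$\tau=\frac14\int(b-a),\qquad\kappa=\frac1{4\tau}\int(b-a)\frac ab.$$

Then $\mathrm{TV}(f_\pm,\bar f)=\tau$ and $\int a=1-2\tau$. Since $a/b=e^{-2\theta|x|}$, we have

$$4\tau(1-\kappa)=\int\frac{(b-a)^2}b\le4\theta^2\int x^2b=O(\theta^2)$$

as $\theta\to0$, whereas $\tau=\Theta(\theta)$. We can thus fix $\theta$ with $1+\kappa>c$. Set $\varepsilon=\delta=(1+\kappa-c)\tau/4$, and fix an estimator using $n$ samples.

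**Step 1: a random source.** Partition $\mathbb R$ into $M$ intervals of equal $\bar f$-mass, and draw a uniform sign $\sigma$. For each interval $I$, let $w_I=\inf_I\min(1,\bar f/f_\sigma)$. Given $\sigma$, make the following choices independently.

- Identify $I$ with a circle of length one through the distribution function of $f_\sigma$ conditioned on $I$. Let $R_I$ be a uniformly placed arc of length $w_I$.
- Let $\beta_I=\int_I(\bar f-w_If_\sigma)$. If $\beta_I>0$, draw $Z_I\in I$ with density proportional to $\bar f-w_If_\sigma$.

Let $P$ have density $f_\sigma$ on each $R_I$, an atom of mass $\beta_I$ at each $Z_I$, and no other mass. Then $P(I)=1/M$ always, and the conditional mean of $P$ given $\sigma$ has density $\bar f$. By continuity and dominated convergence,

$$\mathrm{TV}(P,f_\sigma)=1-\sum_Iw_I\int_If_\sigma\ \longrightarrow\ 1-\int\min(f_\sigma,\bar f)=\tau\qquad(M\to\infty).$$

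**Step 2: the sample hides the sign.** With probability at least $1-n^2/M$, the samples fall in distinct intervals. Conditional on this event, their joint law does not depend on $\sigma$. Given also $\sigma$, the choices in the unsampled intervals are independent of the sample.

Condition on such a sample and on the output $\hat q$. Let $y$ be the density of the absolutely continuous part of $\hat q$. The sampled intervals contribute at most $n/M$ to the common mass $1-\mathrm{TV}(\hat q,P)$.

In an unsampled interval, $\hat q$ almost surely has no atom at $Z_I$. The expected contribution of that interval, given $\sigma$, is therefore $w_I\int_I\min(y,f_\sigma)$. Averaging over $\sigma$, the unsampled intervals together contribute at most

$$\frac12\int\Big(\min(y,a)+\frac{\bar f}b\min(y,b)\Big)\le\frac12\int\Big(y+\frac{a\bar f}b\Big)\le1-\tau(1+\kappa).$$

The first inequality holds pointwise, as one checks separately for $y\le a$ and $y\ge a$. The second uses $\int y\le1$ and $\bar f/b=1-(b-a)/(2b)$.

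**Step 3: the contradiction.** We have shown that

$$\mathbb E\,\mathrm{TV}(\hat q,P)\ge\tau(1+\kappa)-\frac{n+n^2}M.$$

The claimed guarantee would bound this expectation by $c\tau+\varepsilon+\delta+o(1)$ as $M\to\infty$. Since $\varepsilon+\delta=(1+\kappa-c)\tau/2$, this is impossible for large $M$. ∎
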